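\documentclass[a4paper,12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Prescribed replica symmetry breaking for general spins]{Prescribed replica symmetry breaking in the Sherrington-Kirkpatrick model for general spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carmona showed that the Sherrington-Kirkpatrick model, normalized so that its Boltzmann weights have mean one, is replica symmetric at high temperature for every bounded symmetric spin law. For $\pm1$ spins the low temperature order parameter is now known to be supported on an interval. For general spins there is no such rule. With the same two-body Hamiltonian and no external field, we prove the following.
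\begin{itemize}
\item Every finite Ruelle cascade, with prescribed weights and prescribed overlaps starting from $0$, describes exactly the limiting Gibbs measure for some spin law. The number of steps is stable under perturbation.
\item A single spin law can go through any prescribed sequence of such cascades as the temperature decreases.
\item A spin law that is generic in the sense of Baire has $k$-step phases for every $k\ge1$, and its order parameters accumulate at every probability measure on $[0,1]$.
\end{itemize}
\end{abstract}
\maketitle

\section{Introduction}

Let $\cS$ be the set of symmetric probability measures on $[-1,1]$, with the weak topology, and let the spins $\sigma_1,\dots,\sigma_n$ be independent with law $\rho\in\cS$, $\rho\ne\delta_0$. Given independent standard Gaussian variables $g_{ij}$, set
$$H_n(\sigma)=\frac1{\sqrt n}\sum_{i,j=1}^n g_{ij}\sigma_i\sigma_j,\qquad q(\sigma,\tau)=\frac1n\sum_{i=1}^n\sigma_i\tau_i .$$
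The covariance of $H_n$ is $nq(\sigma,\tau)^2$. We study Carmona's model \cite{Car} in zero field:
$$V_n(\sigma)=\sqrt t\,H_n(\sigma)-\frac t2\,n\,q(\sigma,\sigma)^2,\qquad \alpha_n(t)=\frac1n\E\log\int e^{V_n}\,d\rho^{\otimes n}.$$
The second term of $V_n$, now called the self-overlap correction, is constant for $\pm1$ spins. We write $\langle\cdot\rangle$ for the Gibbs average, $\sigma^1,\sigma^2,\dots$ for replicas, and $q_{ab}=q(\sigma^a,\sigma^b)$. Laws of overlaps are taken under $\E\langle\cdot\rangle$.

Using the method of Guerra and Toninelli \cite{GT}, Carmona proved the replica symmetric formula for small $t$ and every $\rho$. For all $t$, the limit of $\alpha_n(t)$ is now known to be the minimum of a Parisi functional \cite{P05,MP,HC1}, and $q_{11}$ converges to a constant $D$ \cite{HC2}. The minimizer is the \emph{Parisi measure}. One speaks of $k$ steps of replica symmetry breaking when it consists of $k+1$ atoms.

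For $\pm1$ spins, Lopatto proved that the Parisi measure is a point mass up to the Almeida-Thouless line \cite{L1}, and that its support is always connected \cite{L2,L3}. So the classical model never has a finite positive number of steps. Such phases have been obtained by changing the interaction. The pure $p$-spin model, $p\ge3$, has a one-step phase (see Zhou \cite{Z}). Aronow and Lopatto \cite{AL1} reach $k$ steps, for every $k$, by adding interactions of larger and larger degree, each of which creates an atom close to $1$. We keep the two-body interaction and ask how much of the $\pm1$ picture survives a change of spin law. It turns out that the positions and the masses of all the atoms can be dictated in advance.

For $k\ge1$, let $\cM_k$ be the set of probability measures on $[0,1)$ consisting of exactly $k+1$ atoms, one of them at $0$. To $\mu\in\cM_k$ corresponds a Ruelle cascade \cite[Chapter 2]{Pbook}. This is a random probability on the leaves of a tree of depth $k$, for which the overlap of two sampled leaves has law $\mu$. We say that $(\rho,t)$ has \emph{type} $\mu$ if $D>0$ and
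\begin{itemize}
\item the Parisi functional has a unique minimizer, whose image under $q\mapsto q/D$ is $\mu$;
\item as $n\to\infty$, the array $(|q_{ab}|/D)_{a<b}$ converges in law to the overlap array of the cascade of $\mu$.
\end{itemize}
No perturbation is added to the Hamiltonian. Our main results are the following.

\begin{theorem}\label{thm:one}
Let $k\ge1$ and $\mu\in\cM_k$.

1) There are $t>0$ and a law $\rho\in\cS$ with $2k+3$ atoms such that $(\rho,t)$ has type $\mu$.

2) Every $(\rho',t')$ close enough to this pair has a type in $\cM_k$, which tends to $\mu$ as $(\rho',t')\to(\rho,t)$.

3) Conversely, for any spin law and any temperature, a finitely supported Parisi measure has an atom at $0$ and is carried by $[0,D)$.
\end{theorem}

Thus the finitely supported order parameters of the model are completely classified. By 2), every $k$ also occurs for soft spins with density $e^{-U}$ on $[-1,1]$, where $U$ is an even polynomial, since these laws are dense in $\cS$.

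\begin{theorem}\label{thm:two}
Let $\mu^1,\mu^2,\dots$ be any sequence in $\bigcup_{k\ge1}\cM_k$. There are $\rho\in\cS$ and $t_1<t_2<\cdots\to\infty$ such that $(\rho,t_i)$ has type $\mu^i$ for every $i$. The laws $\rho$ with this property are dense in $\cS$.
\end{theorem}

\begin{theorem}\label{thm:three}
All $\rho$ in a dense $G_\delta$ subset of $\cS$ have the following properties.

1) For every $k\ge1$ there are open intervals of arbitrarily large values of $t$ on which $(\rho,t)$ has a type in $\cM_k$.

2) Every probability measure on $[0,1]$ is the weak limit of the types of $(\rho,t_i)$ along some sequence $t_i\to\infty$.
\end{theorem}

In particular a generic model returns to one step at arbitrarily low temperatures. For $\pm1$ spins, on the contrary, the number of support points tends to infinity with $t$ \cite{ACZ}. Our construction uses the self-overlap correction, and we make no claim about the model without it, or about nonzero fields.

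\medskip
Here is the idea of the proof. As in \cite{Car}, the model is compared with a linear one, in which a single spin sees a field $Y_x$ of variance $x$. We fix the desired order parameter and solve for $\rho$. The spin is almost always $0$, and takes large values $\pm a_j$ with probability roughly $e^{-L}$. A Brownian field can reach the parabola $y=\sqrt{2Lx}$ at this cost, and no further. The region of the $(x,y)$ plane where $a_j$ beats $0$ is convex, and we arrange that it touches the parabola at one chosen time $s_j$. The mean overlap of the linear model is then nearly a staircase, whose steps can be placed and sized at will. Brouwer's theorem adjusts them so that the optimality conditions hold exactly.

The sharp threshold produced by one rare value is the all-or-nothing phenomenon of sparse estimation \cite{BMR}. An overlap gap for sparse submatrices was proved in \cite{GJS}, and a one-step phase was predicted in \cite{EKPZ}. With several values our model resembles Derrida's generalized random energy model \cite{Der}. The tools of Sections \ref{sec:lin} and \ref{sec:ipp} adapt known arguments to general spins, and are credited where they appear.

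\section{The linear model}\label{sec:lin}

It is convenient to let $\rho$ be any \emph{spin measure}: a finite symmetric measure with compact support, not carried by $\{0\}$. Multiplying $\rho$ by a constant only shifts the free energy. Dilating the spins by $c$ and replacing $t$ by $t/c^4$ multiplies all overlaps by $c^2$. These operations preserve the type, and they bring any spin measure into $\cS$.

A \emph{profile} is a right continuous step function $m:[0,\infty)\to[0,\infty)$, with finitely many jumps, which is eventually equal to $1$. We describe it by points $0=x_0<\dots<x_k$ and its values $m_j$ on $[x_{j-1},x_j)$, with $m=m_{k+1}=1$ on $[x_k,\infty)$. Put $m_0=0$ and let $\mu_l=m_{l+1}-m_l$ be the jump at $x_l$, possibly zero or negative. With $z$ standard Gaussian, define
\begin{equation}\label{eq:rec}
\Phi(x,y)=\begin{cases}\log\int e^{y\sigma-x\sigma^2/2}\rho(d\sigma),&x\ge x_k,\\[2pt]
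\frac1{m_j}\log\E\, e^{m_j\Phi(x_j,\,y+z\sqrt{x_j-x})},&x_{j-1}\le x<x_j,\end{cases}
\end{equation}
where the second line is a plain expectation if $m_j=0$. Then $\partial_x\Phi+\frac12(\partial_y^2\Phi+m(\partial_y\Phi)^2)=0$. The Parisi functional is
$$\cP(m)=\Phi(0,0)+\frac1{4t}\int_0^\infty x\,(1-m(x))\,dx .$$
A law $\nu$ of the overlap corresponds to $m(x)=\nu([0,x/2t])$. The Parisi formula (\cite[Theorem 1.1]{HC1} with $\xi(q)=tq^2$, see also \cite[(1.3)]{HC2}) states that
\begin{equation}\label{eq:parisi}
\lim_{n\to\infty}\alpha_n(t)=\inf\{\cP(m):\ m\text{ nondecreasing profile}\}.
\end{equation}

Let $\mathbf W$ be the Wiener measure. We define a spin $S$ and a field $(Y_x)$ by requiring that, for $T\ge x_k$, the pair $(S,(Y_x)_{x\le T})$ has law
\begin{equation}\label{eq:law}
\exp\Big(\sigma Y_T-\frac T2\sigma^2-\sum_{l=0}^k\mu_l\Phi(x_l,Y_{x_l})\Big)\,\rho(d\sigma)\,\mathbf W(dY).
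\end{equation}
The density of $Y$ alone is $\exp\int_0^Tm\,d\Phi(x,Y_x)$. By the formulas of It\^o and Girsanov, \eqref{eq:law} is a probability and $dY=m\,\partial_y\Phi\,dx+dB$, where $B$ is a Brownian motion in the filtration $(\cF_x)$ of $Y$. Moreover
$$M_x:=\E[S\mid\cF_x]=\partial_y\Phi(x,Y_x),\qquad dM=\partial_y^2\Phi\,dB,\qquad M_0=0 .$$
For $x_{j-1}\le x<x_j$, differentiating \eqref{eq:rec} twice gives
$$\partial_y^2\Phi(x,Y_x)=\E[\partial^2_y\Phi(x_j,Y_{x_j})\mid\cF_x]+m_j\Var(M_{x_j}\mid\cF_x).$$
Hence $\partial_y^2\Phi$ is positive and bounded, and
\begin{equation}\label{eq:var}
\partial_y^2\Phi(x,Y_x)\le\Var(S\mid\cF_x)\qquad\text{if }m\le1 .
\end{equation}
For $f$ odd, bounded and continuous, set
$$\Gamma(x)=\E M_x^2,\qquad\Gamma_f(x)=\E[f(S)M_x],\qquad G(x)=\int_0^x(2t\Gamma(u)-u)\,du .$$
Then $\Gamma'(x)=\E(\partial_y^2\Phi(x,Y_x))^2$ is positive and continuous, $\Gamma<\E S^2$, and $G(0)=G'(0)=0$.

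The next inequality is the convexity argument of Auffinger and Chen \cite{AC2}, in the first order form of \cite{WC,JT}.

\begin{proposition}\label{prop:conv}
The functional $\cP$ extends by continuity to distribution functions of compactly supported laws on $[0,\infty)$. Let $G$ be associated with a profile $m$. If $\bar m\neq m$ is a profile or such a distribution function, then
$$\cP(\bar m)-\cP(m)>\frac1{4t}\int_0^\infty(\bar m-m)\,G'\,dx .$$
\end{proposition}

\begin{proof}
Let $\bar m$ be a profile, with solution $\bar\Phi$, and take $T$ beyond all jumps. Apply It\^o's formula to $\bar\Phi$ along $\int_0^x\bar mM\,du+B_x$. The drift is $\bar m(M\partial_y\bar\Phi-\frac12(\partial_y\bar\Phi)^2)\le\frac12\bar mM^2$. With $\zeta=\int_0^T(\bar m-m)M\,dx$, this gives
$$\bar\Phi(0,0)\ge\E\,\Phi(T,Y_T+\zeta)-\frac12\int_0^T\bar m\,\Gamma\,dx,$$
with equality when $\bar m=m$. Since $\E[M_T\zeta]=\int(\bar m-m)\Gamma$, we obtain
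$$\cP(\bar m)-\cP(m)\ge\frac1{4t}\int(\bar m-m)G'+\E\big[\Phi(T,Y_T+\zeta)-\Phi(T,Y_T)-\zeta M_T\big].$$
The last term is nonnegative. Exchanging $m$ and $\bar m$ shows that $\cP$ is Lipschitz in $L^1[0,T]$, so $\cP$ and this inequality extend by continuity. By strict convexity of $\Phi(T,\cdot)$, the last term is positive unless $\zeta=0$ almost surely. But $\E\zeta^2=\int_0^T\big(\int_x^T(\bar m-m)\big)^2\Gamma'(x)\,dx>0$.
\end{proof}

We need continuity in two situations. In the second one, a large mass may escape to infinity.

\begin{proposition}\label{prop:cont}
Let spin measures $\rho_i$ of bounded total mass converge vaguely to a spin measure $\rho$. Let $m^i$ be profiles, with $k$ fixed, whose parameters converge to those of $m$. Assume that either

a) the $\rho_i$ are carried by a fixed compact set, or

b) $m^i=m$ is nondecreasing, $k\ge1$ and $m_k<1$.

\noindent Then $\Phi(0,0)$, $\E S^2$, $\Gamma_f$, $\Gamma$ and $\Gamma'$ converge, the last three locally uniformly in $x$.
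\end{proposition}

\begin{proof}
It suffices to prove that $\Phi_i$ and its first two derivatives in $y$ converge locally uniformly, and that the law of $(S,Y)$ converges weakly with bounded moments of $S$. Uniform integrability of $(\partial_y^2\Phi_i)^2$ then follows from boundedness in case a), and from \eqref{eq:var} in case b). In case a), both statements follow from \eqref{eq:rec} and \eqref{eq:law} by dominated convergence.

Consider case b). For $x\ge x_k>0$ the functions $\sigma^re^{y\sigma-x\sigma^2/2}$ vanish at infinity, so $\Phi_i$ and its derivatives converge there. By symmetry of $\rho_i$ and induction in \eqref{eq:rec}, for $x\le x_k$,
$$-C\le\Phi_i(x,y)\le C+\frac{y^2}{2v(x)},\qquad v(x)=x_k-\int_x^{x_k}m\ \ge\ (1-m_k)x_k .$$
Since $m_j(x_j-x_{j-1})<v(x_j)$, the tails of the Gaussian integrals in \eqref{eq:rec} and of their derivatives are uniformly negligible. The convergence therefore propagates down to $x=0$.

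The density of $(Y_x)_{x\le x_k}$ converges pointwise, and it is at most $C\exp(m_kY_{x_k}^2/2x_k)$, which is integrable because $m_k<1$. The law of $S$ given $Y_{x_k}=y$ converges weakly. Its $r$-th absolute moment is at most $C_r(1+|y|)^r$, as one sees by splitting the integral at $|\sigma|=4|y|/x_k$. After time $x_k$, the field is a Brownian motion with drift $S$. The two statements follow.
\end{proof}

Apply Proposition \ref{prop:conv} in both directions and use case a). When the parameters of $\bar m$ tend to those of $m$, we get
\begin{equation}\label{eq:der}
\cP(\bar m)-\cP(m)=\frac1{4t}\int(\bar m-m)G'\,dx+o(\|\bar m-m\|_{L^1}).
\end{equation}

A profile with $k\ge1$ and $\mu_0,\dots,\mu_k>0$ is called \emph{stable} for $(\rho,t)$ if
\begin{itemize}
\item[(S1)] $G\le0$, with equality exactly at $x_0,\dots,x_k$;
\item[(S2)] $G''(x_l)<0$ for $0\le l\le k$;
\item[(S3)] the linear forms $f\mapsto\Gamma_f(x_l)$, $1\le l\le k$, are linearly independent.
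\end{itemize}
The first two conditions correspond to nondegeneracy in \cite{AL1}. The third will identify the law of the overlaps.

\begin{proposition}\label{prop:stable}
1) A stable profile is the unique minimizer of $\cP$ among distribution functions.

2) Let $m$ be stable for $(\rho,t)$, and let $(\rho_i,t_i)\to(\rho,t)$ in $\cS\times(0,\infty)$. For large $i$ the pair $(\rho_i,t_i)$ has a stable profile with the same $k$, whose parameters tend to those of $m$.

3) If a nondecreasing profile minimizes $\cP$, then it jumps at $0$, and all its jumps lie below $2t\,\E S^2$.
\end{proposition}

\begin{proof}
1) For a distribution function $\bar m$, integration by parts and (S1) give $\int(\bar m-m)G'=-\int G\,d\bar m\ge0$. Apply Proposition \ref{prop:conv}.

2) Minimize the functional of $(\rho_i,t_i)$ over a small closed neighborhood of $(x_1,\dots,x_k,m_1,\dots,m_k)$. By 1) and Proposition \ref{prop:cont}, the minimizers converge to the parameters of $m$, so they are eventually interior. By \eqref{eq:der}, varying $x_l$ gives $G_i'(x_l^i)=0$, and varying $m_j$ gives $G_i(x^i_j)=G_i(x^i_{j-1})$. Hence $G_i=G_i'=0$ at all jumps. Now $G_i\to G$ locally in $C^2$, and $G_i'(x)\le2t_i-x$. So (S1) and (S2) hold for large $i$, and (S3) holds by continuity.

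3) By \eqref{eq:der} applied to $(1-\eps)m+\eps1_{[x,\infty)}$, we have $G(x)\le\int G\,dm$ for every $x$. Thus $G$ is maximal, and $G'=0$, at each jump $x$. In particular $x=2t\Gamma(x)<2t\,\E S^2$. Suppose that the first jump is at $x>0$. On $(0,x)$ we have $m=0$, so $\Gamma''=\E(\partial_y^3\Phi)^2$. This is positive because $\partial_y\Phi$ is bounded and not constant. Then $G'$ is strictly convex on $[0,x]$ and vanishes at both ends. This gives $G(x)<G(0)$, a contradiction.
\end{proof}

\section{The linear model for sparse spins}\label{sec:sparse}

Fix $\mu=\sum_{l=0}^k\mu_l\delta_{x_l}\in\cM_k$. Throughout this section the profile $m$ is the distribution function of $\mu$, and only $\rho$ and $t$ vary. Put $x_{k+1}=1$ and $\eta=\frac18\min_{1\le j\le k+1}(x_j-x_{j-1})$. Let $K$ be the closed cube of points $p=(d_1,\dots,d_{k+1},s_1,\dots,s_k)$ within sup distance $\eta$ of the point $p^*$ given by
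$$d_j^*=x_j-x_{j-1},\qquad s_j^*=\tfrac12(x_{j-1}+x_j).$$
We also put $s_{k+1}=2$. The heights and positions of the steps of $2t\Gamma$ are recorded by $\Theta(\rho,t)=(\bar d,\bar s)$, where for $1\le j\le k$
$$\bar d_j=2t\int_{x_{j-1}}^{x_j}\Gamma',\qquad\bar s_j=\frac{2t}{\bar d_j}\int_{x_{j-1}}^{x_j}x\,\Gamma'(x)\,dx,\qquad\bar d_{k+1}=2t(\E S^2-\Gamma(x_k)).$$
We say that $(\rho,t)$ \emph{fits} $p\in K$ if $|\Theta(\rho,t)-p|_\infty<\eta$, if (S3) holds, and if
\begin{equation}\label{eq:flat}
2t\Gamma'(x)<\tfrac12\qquad\text{for all $x\in[0,1]$ with }\min_j|x-s_j|\ge\eta .
\end{equation}

\begin{proposition}\label{prop:fit}
If $(\rho,t)$ fits some $p\in K$ and $\Theta(\rho,t)=p^*$, then $m$ is stable and $2t\,\E S^2=1$.
\end{proposition}

\begin{proof}
The equations $\bar d=d^*$ give $G'(x_l)=0$ for $l\le k$, and $2t\,\E S^2=1$. Then $\bar s=s^*$ gives $G(x_j)-G(x_{j-1})=-\int_{x_{j-1}}^{x_j}xG''\,dx=0$. So $G$ vanishes at every jump.

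Let $j\le k$. By \eqref{eq:flat}, $G''<-\frac12$ on $[x_{j-1},s_j-\eta]$ and on $[s_j+\eta,x_j]$. This gives (S2). It also shows that $G<0$ on these intervals, except at the jumps. Both have length at least $2\eta$, so $G(s_j\pm\eta)\le-\eta^2$. Since $G''\ge-1$, we get $G\le-\eta^2/2$ on $[s_j-\eta,s_j+\eta]$. Finally, $G''<0$ on $[x_k,1]$, and $G'(x)\le1-x\le0$ for $x\ge1$.
\end{proof}

We now construct the spins. Let $L$ be large and $2t=e^L$. For $p\in K$ and $1\le j\le k+1$, let $a_j$ be the largest solution of
\begin{equation}\label{eq:a}
\exp\big(-\tfrac12a_j^2m_j^2s_j\big)=\frac{d_j}{4t\,a_j^2}.
\end{equation}
It is continuous in $p$. As $L\to\infty$, uniformly in $p$,
$$\frac{a_j}{\sqrt{2L}}\to b_j:=\frac1{m_j\sqrt{s_j}},\qquad b_1>\dots>b_{k+1}>0 .$$
Define
$$\ell_j(x,y)=a_jy-a_j^2\Big(m_js_j+\frac12\int_{s_j}^xm\Big),$$
and set $a_0=b_0=0$, $\ell_0=0$, $a_{-j}=-a_j$, $b_{-j}=-b_j$, $\ell_{-j}(x,y)=\ell_j(x,-y)$. Each $\ell_i$ is an affine solution of the recursion in \eqref{eq:rec}. Since $m=1$ beyond $x_k$, there are $w_j>0$ such that $w_je^{a_jy-xa_j^2/2}=e^{\ell_j(x,y)}$ for all $x\ge x_k$. Our spin measure is
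$$\rho_p=\delta_0+\nu_p,\qquad\nu_p=\sum_{j=1}^{k+1}w_j(\delta_{a_j}+\delta_{-a_j}).$$

\begin{proposition}\label{prop:main}
If $L$ is large enough, then $(\rho_p,t)$ fits $p$ for every $p\in K$.
\end{proposition}

\begin{proof}
All estimates are uniform in $p\in K$. The index $i$ ranges from $-k-1$ to $k+1$. Let $\pi_i(x,y)=\PP(S=a_i\mid Y_x=y)$.

\subsubsection*{Fact 1} We have
\begin{equation}\label{eq:sandwich}
\max_i\ell_i\le\Phi\le\frac1{m_1}\log\sum_ie^{m_1\ell_i},\qquad\pi_i\le e^{m_1(\ell_i-\Phi)} .
\end{equation}

The lower bound holds for $x\ge x_k$ and is preserved by the recursion. For the other two bounds, we prove by backward induction that
$$e^{m(x)\Phi}\le\sum_ie^{m(x)\ell_i},\qquad\pi_i\le e^{m(x)(\ell_i-\Phi)}.$$
These are equalities for $x\ge x_k$. Both remain true when the exponent is lowered, because $\ell_i\le\Phi$. In particular they hold at $x_j$ with exponent $m_j$. For $x\in[x_{j-1},x_j)$ we then use two observations. The functions $e^{m_j\Phi}$ and $e^{m_j\ell_i}$ solve the backward heat equation. The transition kernel of $Y$ from $(x,y)$ to $(x_j,y')$ is the Gaussian kernel multiplied by $e^{m_j(\Phi(x_j,y')-\Phi(x,y))}$. This completes the induction, and lowering the exponent to $m_1$ gives \eqref{eq:sandwich}.

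\subsubsection*{Fact 2} Fix $j\ge1$ and let $\hat m=\max(m,m_j)$. Let $\mathbf Q_j$ be the law on $[0,1]$ of a Brownian motion with drift $a_j\hat m(x)$. Then
\begin{equation}\label{eq:tilt}
\PP(S=a_j,\,Y\in dY)=\frac{d_j}{4t\,a_j^2}\,e^{-\Xi}\,\mathbf Q_j(dY),
\end{equation}
where
$$\Xi=\sum_{l<j}\mu_l\Phi(x_l,Y_{x_l})+\sum_{l\ge j}\mu_l(\Phi-\ell_j)(x_l,Y_{x_l})\ \ge\ 0 .$$

Indeed, by \eqref{eq:law} the left side of \eqref{eq:tilt} equals $e^{A-\Xi}\,\mathbf W(dY)$, with
\begin{align*}
A&=\ell_j(1,Y_1)-\sum_{l\ge j}\mu_l\ell_j(x_l,Y_{x_l})=m_j\ell_j(0,0)+\int_0^1\hat m\,d\ell_j(x,Y_x)\\
&=m_j\ell_j(0,0)+\log\frac{d\mathbf Q_j}{d\mathbf W}+\frac{a_j^2}2\int_0^1\hat m(\hat m-m)\,dx .
\end{align*}
The last integral is $m_j\int_0^{s_j}(m_j-m)$, and $\ell_j(0,0)=-a_j^2(m_js_j-\frac12\int_0^{s_j}m)$. The two deterministic terms therefore add up to $-\frac12a_j^2m_j^2s_j$, and we conclude with \eqref{eq:a}.

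\subsubsection*{Fact 3} For every $\eps\in(0,\eta]$ there is $c>0$ such that, for large $L$, the following holds with $\mathbf Q_j$-probability at least $1-e^{-cL}$. For all $x\in[0,1]$ with $|x-s_j|\ge\eps$, the largest of the numbers $\ell_i(x,Y_x)$ exceeds all the others by $cL$. It is $\ell_0$ if $x<s_j$, and $\ell_j$ if $x>s_j$.

Let $\bar\ell_i$ be defined like $\ell_i$, with $b_i$ in place of $a_i$. Let $\gamma(x)=b_j\int_0^x\hat m$ and $\lambda_i(x)=\bar\ell_i(x,\gamma(x))$. Under $\mathbf Q_j$,
$$\ell_i(x,Y_x)/2L=\lambda_i(x)+o(1)+O\big(L^{-1/2}\sup\nolimits_{[0,1]}|B'|\big),$$
where $B'$ is a standard Brownian motion. By compactness and the Gaussian tail of $\sup|B'|$, it suffices to show that the unique largest $\lambda_i(x)$ is $\lambda_0$ for $x<s_j$, and $\lambda_j$ for $x>s_j$.

Let $i\ge1$. Since $m$ is nondecreasing and $m(s_i)=m_i$, we have $\int_{s_i}^xm\ge m_i(x-s_i)$ for every $x$. Hence
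$$\frac{\bar\ell_i(x,y)}{b_i}\le y-\frac{x+s_i}{2\sqrt{s_i}}\le y-\sqrt x,$$
and the second inequality is strict unless $x=s_i$. For $x\le s_j$ we have $\gamma(x)=x/\sqrt{s_j}\le\sqrt x$, with equality only at $0$ and $s_j$. Also $\lambda_{-i}\le\lambda_i$, strictly for $x>0$. So on $[0,s_j]$ all $\lambda_i$ with $i\ne0$ are negative, with the one exception $\lambda_j(s_j)=0$. For $x>s_j$ we have $\gamma'=b_jm$, and thus for every $i\neq j$
$$(\lambda_j-\lambda_i)'=\tfrac12\,m\,(b_j-b_i)^2>0 .$$
This proves Fact 3.

\medskip
We can now compute $\Gamma$ and $\Gamma'$. Below, $c$ may decrease from line to line. The points $x_l$ are at distance at least $\eta$ from $s_j$, with $x_l<s_j$ exactly when $l<j$. So on the event of Fact 3, \eqref{eq:sandwich} gives $\Xi\le Ce^{-cL}$. For $x\in[0,1]$ with $|x-s_j|\ge\eps$, it also gives
$$|\pi_j(x,Y_x)-1_{x>s_j}|+|M_x/a_j-1_{x>s_j}|\le Ce^{-cL}.$$
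Off this event we use $e^{-\Xi}\le1$ and $|M_x|\le Ca_j$. By \eqref{eq:tilt} and symmetry,
\begin{equation}\label{eq:steps}
\begin{aligned}
2t\,\E[S^2;\,|S|=a_j]&=d_j+O(e^{-cL}),\\
2t\,\E[SM_x;\,|S|=a_j]&=d_j1_{x>s_j}+O(e^{-cL}).
\end{aligned}
\end{equation}
Summing over $j$ shows that $2t\Gamma(x)\to\sum_jd_j1_{x>s_j}$, uniformly on the part of $[0,1]$ at distance $\eps$ from the $s_j$. Since $\Gamma$ is monotone and $\eps$ is arbitrary, $\Theta(\rho_p,t)-p\to0$.

Choose odd functions $f_j$ with $f_j(a_i)=a_j1_{i=j}$ for $i\ge1$. By \eqref{eq:steps}, the matrix $(2t\Gamma_{f_j}(x_l))_{1\le j,l\le k}$ approaches the invertible triangular matrix $(d_j1_{l\ge j})$. This gives (S3).

Finally, \eqref{eq:var} gives $\partial_y^2\Phi\le CL\sum_{i\ne0}\pi_i(1-\pi_i)$. Moreover $\E[\pi_j^2(1-\pi_j)^2]\le\E[\pi_j(1-\pi_j);\,S=a_j]$. By \eqref{eq:tilt}, at distance $\eps$ from the $s_j$,
$$2t\Gamma'(x)\le CL\sum_{j\ge1}\int\pi_j(1-\pi_j)(x,Y_x)\,d\mathbf Q_j\le CLe^{-cL}.$$
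Taking $\eps=\eta$ proves \eqref{eq:flat}.
\end{proof}

Fix such an $L$. To place several of these measures at different scales, we shall spread out the atom at $0$ and add mass far away.

\begin{proposition}\label{prop:robust}
For every $A$ there is $\delta>0$ with the following property. Let $\rho'$ be a symmetric probability on $[-\delta,\delta]$. Let $\rho''$ be a symmetric measure of mass at most $A$, with compact support in $\{|\sigma|\ge1/\delta\}$. Then $(\rho'+\nu_p+\rho'',t)$ fits $p$, for every $p\in K$.
\end{proposition}

\begin{proof}
Otherwise there are counterexamples with $\delta_i\to0$ and $p_i\to p$. They converge vaguely to $\rho_p$, with bounded mass. By case b) of Proposition \ref{prop:cont}, one of the three conditions fails for $(\rho_p,t)$. This contradicts Proposition \ref{prop:main}.
\end{proof}

\section{The Sherrington-Kirkpatrick model}\label{sec:sk}

We first pass from the linear model to the Gibbs measure. For $\pm1$ spins, the overlap array of the unperturbed model is identified in \cite{AL2}. Here we obtain the Ghirlanda-Guerra identities from differentiability of the free energy, as in \cite{P10,HC2}. The parameters that we vary are the values of the spins themselves.

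\begin{proposition}\label{prop:gibbs}
If $m$ is stable for $(\rho,t)$, then $D=\E S^2$ and $(\rho,t)$ has type $\sum_l\mu_l\delta_{x_l/(2tD)}\in\cM_k$.
\end{proposition}

\begin{proof}
Take $\rho\in\cS$ and put $u_l=x_l/2t$. By \eqref{eq:parisi} and Proposition \ref{prop:stable}, $\alpha_n(t)\to\alpha:=\cP(m)$. By Gaussian concentration \cite[Theorem 1.2]{Pbook}, $n^{-1}$ times the logarithm of each partition function below is within $o(1)$ of its mean, in probability. Consequently, a set of configurations has vanishing Gibbs weight if its restricted free energy has $\limsup$ less than $\alpha$, or less than $2\alpha$ for a set of pairs.

Fix $f$ odd, bounded and continuous. Let $r_{ab}=\frac1n\sum_if(\sigma_i^a)\sigma_i^b$, and let $\dot V_n(\sigma)$ be the derivative of $V_n(\sigma+\theta f(\sigma))$ at $\theta=0$, with $f$ acting on each coordinate.

\subsubsection*{Fact 1} In $L^1(\E\langle\cdot\rangle)$ we have $q_{11}\to\E S^2$ and
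$$\dot V_n/n\to\kappa:=-\sum_l\mu_lx_l\Gamma_f(x_l).$$

Let $\cP_\theta$ be the functional for the image of $\rho$ under $\sigma\mapsto\sigma+\theta f(\sigma)$. Differentiate \eqref{eq:rec}, and then integrate by parts under $\mathbf W$ in \eqref{eq:law}. This gives
$$\partial_\theta\cP_\theta(m)\big|_{\theta=0}=\E[f(S)(Y_{x_k}-x_kS)]=-\sum_l\mu_lx_l\,\E[f(S)M_{x_l}]=\kappa .$$
For $|\theta|\le1$, the difference between $V_n(\sigma+\theta f(\sigma))$ and $V_n+\theta\dot V_n$ is at most $C\theta^2(n+\sqrt n\,\|g\|)$. The operator norm of $g=(g_{ij})$ satisfies $\E\|g\|^2\le Cn$. So by \eqref{eq:parisi},
$$\limsup\frac1n\E\log\int e^{V_n+\theta\dot V_n}d\rho^{\otimes n}\le\cP_\theta(m)+C\theta^2=\alpha+\theta\kappa+o(\theta).$$
Markov's inequality, with small $\theta$ of either sign, shows that $\dot V_n/n\to\kappa$ in probability. The bound $|\dot V_n|/n\le C(1+\|g\|/\sqrt n)$ gives convergence in $L^1$. The same argument for the measures $e^{\theta\sigma^2}\rho(d\sigma)$ gives $q_{11}\to\E S^2$. So far we have used only that $m$ minimizes $\cP$.

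\subsubsection*{Fact 2} The distance from $(q_{12},r_{12})$ to the set $\{\pm(u_l,\Gamma_f(x_l)):0\le l\le k\}$ tends to $0$ in probability.

We use Proposition \ref{prop:two} below. By the symmetry $\sigma^2\mapsto-\sigma^2$, it suffices to consider overlaps near a point $u\in[0,1]$. Put $x^*=2tu$.

Suppose first that $x^*$ is not a jump, and let $x_l$ be the last jump below it. Take $\bar m=m+\theta1_{[x_l,x^*)}$, which is admissible in Proposition \ref{prop:two} for $0<\theta<m(x^*)$. By \eqref{eq:der} and (S1), for small $\theta$,
$$\cP(\bar m)=\alpha+\theta\,G(x^*)/4t+o(\theta)<\alpha .$$
With $\lambda=0$ and $\eps$ small, the set $\{|q_{12}-u|\le\eps\}$ thus has vanishing weight.

If $x^*=x_l$, take $\bar m=m$. For $\delta,\lambda>0$, the restricted free energy of each of the two sets
$$\{|q_{12}-u_l|\le\eps,\ \pm(r_{12}-\Gamma_f(x_l))\ge\delta\}$$
is at most $2\alpha-\lambda\delta+C\lambda^2+t\eps^2$. This is less than $2\alpha$ if $\lambda$, and then $\eps$, are small. A finite covering of $[0,1]$ completes the proof of Fact 2.

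\subsubsection*{Fact 3} Every limit point $(R_{ab})$ of the array $(|q_{ab}|)$ satisfies the Ghirlanda-Guerra identities, and $R_{12}$ has law $\sum_l\mu_l\delta_{u_l}$.

The covariance of $\dot V_n(\sigma^a)$ and $V_n(\sigma^b)$ is $2tn\,q_{ab}r_{ab}$, and the mean of $\dot V_n(\sigma^1)$ is $-2tn\,q_{11}r_{11}$. In Gaussian integration by parts the diagonal term therefore cancels. For a bounded continuous function $F$ of $(|q_{ab}|)_{a<b\le N}$, we obtain
$$\frac1n\E\langle F\dot V_n(\sigma^1)\rangle=2t\,\E\Big\langle F\Big(\sum_{a=2}^Nq_{1a}r_{1a}-Nq_{1,N+1}r_{1,N+1}\Big)\Big\rangle .$$
Put $\psi(u_l)=u_l\Gamma_f(x_l)$. By Facts 1 and 2, in the limit $R_{ab}\in\{u_0,\dots,u_k\}$ for $a\ne b$, and
$$\E[F\psi(R_{1,N+1})]=\frac1N\,\E[F]\sum_l\mu_l\psi(u_l)+\frac1N\sum_{a=2}^N\E[F\psi(R_{1a})].$$
By (S3), as $f$ varies, $\psi$ runs over all functions on $\{u_0,\dots,u_k\}$ that vanish at $u_0=0$. The identity is trivial for constants, so it holds for every $\psi$. The case $N=1$ gives the law of $R_{12}$.

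\medskip
The array $(R_{ab}^2)$ is weakly exchangeable and positive semidefinite, with constant diagonal. By Panchenko's ultrametricity theorem, the off-diagonal part of such an array satisfying the Ghirlanda-Guerra identities is distributed as that of the Ruelle cascade with the same law of one overlap \cite[Chapter 2]{Pbook}. So the limit point is unique and is the announced one. The remaining assertions follow from parts 1) and 3) of Proposition \ref{prop:stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Propositions \ref{prop:cont} and \ref{prop:main}, the map
$$p\mapsto p^*+p-\Theta(\rho_p,t)$$
is continuous from $K$ into $K$. At a fixed point, $\Theta(\rho_p,t)=p^*$. By Propositions \ref{prop:fit} and \ref{prop:gibbs}, $(\rho_p,t)$ has type $\mu$. Normalizing and dilating $\rho_p$ proves 1). Part 2) follows from Propositions \ref{prop:cont}, \ref{prop:stable} and \ref{prop:gibbs}. Part 3) is part 3) of Proposition \ref{prop:stable}, since $D=\E S^2$ for any minimizing profile by Fact 1 above.
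\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\rho_0\in\cS$ have support avoiding $0$, and let $\eps\in(0,1)$. Such laws $\rho_0$ are dense. We construct $\rho$ within total variation distance $\eps$ of $\rho_0$.

Section \ref{sec:sparse} applied to $\mu^i$ provides a cube $K_i$ with center $p_i^*$, a number $t^{(i)}$ and measures $\nu^i_p$. Choose $r_i\ge1$ such that every $\nu_p^i$, $p\in K_i$, has mass $|\nu^i_p|\le r_i$ and support in $\{1/r_i\le|\sigma|\le r_i\}$. Let $\delta_i$ be given by Proposition \ref{prop:robust} with $A=\eps^{-1}\prod_{j\le i}(1+r_j)$.

Choose scales $c_1,c_2,\dots>0$ successively, each so small that
$$c_ir_i\le2^{-i},\qquad c_i\le\delta_i\operatorname{dist}(0,\operatorname{supp}\rho_0),$$
$$c_ir_i\le c_j\delta_j\quad\text{and}\quad c_i/\delta_i\le c_j/r_j\qquad(j<i),$$
and that $t_i=t^{(i)}/c_i^4$ increases to infinity. For $\mathbf p=(p_i)\in\prod_iK_i$, put $\omega_0=\eps$, $\omega_i=\omega_{i-1}/(1+|\nu^i_{p_i}|)$ and $\omega_\infty=\lim\omega_i$. Let $\tilde\nu^i$ be $\nu^i_{p_i}$ dilated by $c_i$, and define
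$$\rho_{\mathbf p}=(1-\eps)\rho_0+\sum_{i\ge1}\omega_i\tilde\nu^i+\omega_\infty\delta_0 .$$
Since $\omega_i|\tilde\nu^i|=\omega_{i-1}-\omega_i$, this measure belongs to $\cS$. The terms after the $i$-th, including the atom at $0$, have total mass $\omega_i$ and are carried by $[-2^{-i},2^{-i}]$. In particular $\rho_{\mathbf p}$ is weakly continuous in $\mathbf p$ for the product topology.

Let $\rho^i_{\mathbf p}$ be $\rho_{\mathbf p}/\omega_i$ dilated by $1/c_i$. By the choice of the scales, it has the form required in Proposition \ref{prop:robust}. So $(\rho^i_{\mathbf p},t^{(i)})$ fits $p_i$. Write $\Theta_i$ for the map $\Theta$ associated with $\mu^i$. Then
$$\mathbf p\mapsto\big(p_i^*+p_i-\Theta_i(\rho^i_{\mathbf p},t^{(i)})\big)_{i\ge1}$$
sends the compact convex set $\prod_iK_i$ into itself, and it is continuous by case a) of Proposition \ref{prop:cont}. The Schauder-Tychonoff theorem gives a fixed point. There Proposition \ref{prop:fit} applies for every $i$. Undoing the dilations, we find that $(\rho_{\mathbf p},t_i)$ has a stable profile and has type $\mu^i$.
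\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Fix a metric for weak convergence on $[0,1]$. For $\mu\in\cM_k$ and $N\ge1$, let $O(\mu,N)$ be the set of $\rho$ such that, for some $t>N$, the pair $(\rho,t)$ has a stable profile and a type in $\cM_k$ at distance less than $1/N$ from $\mu$. This set is open by Propositions \ref{prop:cont} and \ref{prop:stable}. It is dense by the preceding proof.

Intersect these sets over all $N$, and over $\mu$ in a countable dense subset of each $\cM_k$. Since $\cS$ is compact and metrizable, the intersection is a dense $G_\delta$. Its elements satisfy 1) because stability is also open in $t$. They satisfy 2) because $\bigcup_k\cM_k$ is dense among the probability measures on $[0,1]$.
\end{proof}

\section{Gaussian integration by parts for two replicas}\label{sec:ipp}

It remains to prove the bound used in Section \ref{sec:sk}. It is the Guerra-Talagrand bound \cite{Tal}, a hierarchical form of the replica coupling in \cite{GT,Car}. The correction in $V_n$ makes any constraint on the self-overlaps unnecessary.

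\begin{proposition}\label{prop:two}
Let $\rho\in\cS$, $u\ge0$ and $x^*=2tu$. Let $\bar m$ be a positive profile such that
$$\tilde m=\tfrac12\bar m\,1_{[0,x^*)}+\bar m\,1_{[x^*,\infty)}$$
is nondecreasing, and less than $1$ on $[0,x^*)$. Then for all $n$, $\eps>0$ and $\lambda\in\mathbb R$,
\begin{multline*}
\frac1n\E\log\iint_{|q_{12}-u|\le\eps}e^{V_n(\sigma^1)+V_n(\sigma^2)+\lambda nr_{12}}\,d\rho^{\otimes n}d\rho^{\otimes n}\\
\le2\cP(\bar m)+\lambda\Gamma_f(x^*)+\|f\|_\infty^2\lambda^2+t\eps^2,
\end{multline*}
where $\Gamma_f$ is computed with the profile $\bar m$.
\end{proposition}

\begin{proof}
We may assume that the domain of integration has positive measure. Let $T\ge x^*$ be the last jump of $\tilde m$. Let $(v_\beta)$ be the weights of the Ruelle cascade whose overlap $x(\beta,\beta')$ has distribution function $\tilde m$, so that $x(\beta,\beta)=T$. Independently for each site $i$, take centered Gaussian fields $y_i^1(\beta),y_i^2(\beta)$ with $\E\,y_i^a(\beta)y_i^b(\beta')=x^{ab}$, where
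$$x^{11}=x^{22}=x(\beta,\beta'),\qquad x^{12}=x^{21}=\min(x(\beta,\beta'),x^*).$$
For $0\le\tau\le1$ put
$$U_\tau=\lambda nr_{12}+\sum_{a=1}^2\Big[\sqrt{\tau t}\,H_n(\sigma^a)+\sqrt{1-\tau}\sum_iy_i^a(\beta)\sigma_i^a-\frac n2\big(\tau t\,q_{aa}^2+(1-\tau)Tq_{aa}\big)\Big].$$
Let $\varphi(\tau)=\frac1n\E\log\sum_\beta v_\beta\iint_{|q_{12}-u|\le\eps}e^{U_\tau}$. We must bound $\varphi(1)$.

Take two samples $(\beta,\sigma^1,\sigma^2)$ and $(\beta',\sigma'^1,\sigma'^2)$ from the interpolating Gibbs measure, and write $Q^{ab}=q(\sigma^a,\sigma'^b)$. In Gaussian integration by parts the terms in $q_{11}$ and $q_{22}$ cancel. Completing the squares,
\begin{align*}
\varphi'(\tau)&=\E\langle tq_{12}^2-x^*q_{12}\rangle_\tau-\frac12\sum_{a,b}\E\langle t(Q^{ab})^2-x^{ab}Q^{ab}\rangle_\tau\\
&\le t\eps^2-\frac{(x^*)^2}{4t}+\frac1{8t}\sum_{a,b}\E\langle(x^{ab})^2\rangle_\tau .
\end{align*}
By the invariance of Ruelle cascades under such changes of density \cite[Theorem 4.4]{Pbook}, the variable $x(\beta,\beta')$ still has distribution function $\tilde m$ under $\E\langle\cdot\rangle_\tau$. The right side is therefore
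$$t\eps^2+\frac1{2t}\Big[\int_0^\infty x(1-\tilde m)-\int_0^{x^*}x\,\tilde m\Big]=t\eps^2+\frac1{2t}\int_0^\infty x(1-\bar m)\,dx .$$

At $\tau=0$ we drop the constraint. By the recursive formula for cascades \cite[Theorem 2.9]{Pbook}, this gives $\varphi(0)\le\Psi(\lambda)$, where $\Psi(\lambda)$ is the unconstrained free energy of a single site. It is computed by the recursion \eqref{eq:rec} with exponents $\tilde m$, for two fields that coincide up to time $x^*$ and have independent increments afterwards.

For $\lambda=0$ this recursion splits into two copies above $x^*$. Below $x^*$ it acts on $2\bar\Phi$ with exponent $\bar m/2$. Hence $\Psi(0)=2\bar\Phi(0,0)$. For the same reason, differentiating the recursion gives $\Psi'(0)=\E[f(S^1)S^2]$, where $S^1$ and $S^2$ are copies of $S$ that are conditionally independent given $\cF_{x^*}$. Thus $\Psi'(0)=\Gamma_f(x^*)$. Finally, $\Psi''$ is an averaged Gibbs variance of $f(\sigma^1)\sigma^2$, so it is at most $\|f\|_\infty^2$. Integrating over $\tau$ gives the result.
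\end{proof}

\end{document}
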